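\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}

\title{A Sharp Square-Root Law for the Cost of Breaking Even in Energy Storage Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Satchidanandan and Dahleh gave a mechanism that operates a power grid at minimum cost using the batteries of strategic Electric Vehicles (EVs) with random deadlines. We ask whether the system operator can afford it. The EVs can earn more than they save, leaving the operator with a deficit. We determine the worst-case deficit for $n$ EVs that plug in at the start of a $T$-period day and have independent deadlines, when costs are convex and separable over time and spot prices are bounded. There is no deficit if the deadlines are deterministic, and it never exceeds $\Lambda BT\sqrt n$, where $B$ bounds the battery capacities and $\Lambda$ is the range of prices. If $T$ is fixed and every deadline has probability bounded away from zero, the worst case is $(\kappa+o(1))\Lambda B\sqrt n$, where $\kappa$ is an explicit functional of the Brownian bridge. Under these assumptions, we then let the EVs have private participation costs. Provided that missing a deadline is sufficiently costly, the least worst-case welfare loss of a truthful, individually rational mechanism with no expected deficit is also $(\kappa+o(1))\Lambda B\sqrt n$, and we construct a mechanism that attains it.
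\end{abstract}

\section{Introduction}
A parked Electric Vehicle (EV) can lease its battery to the grid until its owner needs to drive. This deadline is random, and only the owner knows its distribution. Satchidanandan and Dahleh \cite{SD} showed that an Independent System Operator (ISO) which takes the owners at their word may do worse than one which never uses their batteries. They proposed a mechanism, built on Vickrey--Clarke--Groves (VCG) payments, under which the owners report truthfully and the demand is met at minimum social cost.

The social cost does not include the payments to the EVs, but the ISO's bill does. The mechanism leaves every EV with its marginal contribution to the savings, and these contributions may add up to more than the savings. The ISO can therefore be worse off with EVs than without them even when everyone is truthful.

\begin{example}\label{ex}
A day has two periods. In the first there is no demand, and energy can be bought at price $1$. In the second the demand is $2$. It can be met by a generator at price $2$, if scheduled a day ahead, or by the spot market at price $3$. Surplus energy, whether sold or left in an EV, is worth $1$. Each of two EVs has capacity $1$ and, independently of the other, stays for the second period with probability $1/2$.

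Without EVs the cost is $4$. If the ISO withholds $v\geq0$ units from the generator's schedule and $C$ EVs stay, its expected saving is $v-2\E(v-C)^+$. With one EV this is never positive. With two EVs it is maximized at $v=1$, where it equals $1/2$. The social cost thus falls to $3.5$. However, each EV is indispensable and earns $1/2$, and so the ISO spends $4.5$.
\end{example}

We call the excess of the ISO's bill over its bill without EVs the \emph{deficit}. The example raises two questions. How large can the deficit be in a large fleet? And how much efficiency must be given up to remove it?

We answer both for independent deadlines, convex costs that are separable over time, and bounded spot prices. Theorem~\ref{t1} shows that the deficit is caused entirely by randomness and is at most of order $T\sqrt n$, although the payments can be of order $Tn$. When all deadline probabilities are bounded away from zero, as they are in \cite{SD}, it gives the exact coefficient of $\sqrt n$ for every $T$. Theorem~\ref{t2} shows that, under this condition and with private participation costs, the same coefficient gives the least welfare that a truthful mechanism must sacrifice in the worst case to break even.

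The proofs rest on a network in which the commodity that flows is battery capacity. Since all EVs plug in together, the network has a single source, and a random deadline is a random destination.

\noindent\textbf{Notation:} We write $x^+=\max\{x,0\}$, $x^-=(-x)^+$, $S-i=S\setminus\{i\}$ and $r(S)=\sum_{i\in S}r_i$. The $t$th unit vector is $\mathbf 1_t$ and the all-ones vector is $\mathbf 1$. A \emph{run} of a set of integers is a maximal block of consecutive elements. The terms $O(\cdot)$ and $o(\cdot)$ are uniform over grids and fleets, and may depend on the parameters $T$ and $\epsilon$ defined below.

\section{Related Work}
Two-stage mechanisms that elicit first a distribution and then its realization appear in \cite{ISS}. They are developed for repeated games in \cite{SD,SD2} and for renewable generation in \cite{TJ,SMR}. Deficits of VCG-type rules in markets with uncertainty are reported in \cite{Exi}, and shown for an imbalance-netting game in \cite{EK}. We know of no earlier result that gives their order of growth in a storage market.

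VCG payments are affordable when the sellers are substitutes \cite{AM}. Reference \cite{Kar} gives conditions for this in electricity auctions, and \cite{QYR} studies when the value of storage placed in a power network is submodular. Example~\ref{ex} shows that EVs with random deadlines need not be substitutes. Our bounds measure how far they can be from it. The deterministic case, and the sensitivity bound in Lemma~\ref{l1}, use the classical theory of substitutes and ripples in network flows \cite{GP,GV}.

The conflict between efficiency and cost recovery is central to cost sharing \cite{MS,DMRS}. Our mechanism adds a function of the number of participants to the VCG objective. This device is from the potential mechanism of \cite{DO}, which builds on \cite{HM} and approximates the social cost within a logarithmic factor for subadditive costs. Our settlement is an expected-externality payment \cite{AGV}. Our impossibility proof uses virtual values \cite{Mye} and, like \cite{DMRS}, a prior under which no group of participants can cover its cost. What is new is the analysis of the storage problem, which yields matching additive bounds with an exact constant.

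\section{Problem Formulation}
We use the model of \cite[Section III]{SD}. A day has $T\geq2$ periods, and $N=\{1,\dots,n\}$ is the fleet.

\subsection{EV Deadlines}
EV $i$ has a known capacity $B_i\in(0,B]$. It is connected in periods $1,\dots,\delta_i$, where the deadline $\delta_i$ has distribution $\theta_i$ on $\{1,\dots,T\}$. The deadlines are independent. Fix $0<\epsilon\leq1/T$, and let $\Theta$ be the set of distributions with $\theta(t)\geq\epsilon$ for all $t$. A fleet is \emph{regular} if every $\theta_i\in\Theta$. Regularity is assumed throughout \cite{SD}. We state it wherever we need it.

The energy $h_i(t)\in[0,B_i]$ stored in EV $i$ satisfies $h_i(0)=0$ and is constant once the EV leaves. The EV values this final energy at $1$ per unit. If it stays beyond its deadline, it instead incurs a cost $J_m$.

\subsection{Cost Functions}
A \emph{grid} consists of a demand $d\in\R^T$, a generation cost $c^g(g)=\sum_tc^g_t(g_t)$, and a spot market cost $c^s(s)=\sum_tc^s_t(s_t)$. Each $c^g_t$ is convex and continuous on a compact interval of feasible outputs. Each $c^s_t$ is convex on $\R$, with slopes in $[1-\Lambda^-,1+\Lambda^+]$ for some $\Lambda^\pm\geq0$. We call $\Lambda=\Lambda^++\Lambda^->0$ the \emph{spread} of the grid.

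\subsection{The ISO's Objective and Its Deficit}
The dispatch $g$ is fixed a day ahead. The deadlines are reported in the morning, after which the ISO chooses the storage schedule. For a fleet $S$, the least cost of the day is
\[
w(g,\delta_S)=\min_h\Big\{c^g(g)+c^s(s)-\sum_{i\in S}h_i(T)\Big\},
\]
where $s_t=d_t-g_t+\sum_{i\in S}(h_i(t)-h_i(t-1))$. The optimal expected cost is $q(S)=\min_g\E\,w(g,\delta_S)$.

Under the mechanism of \cite{SD}, with truthful play, the long-run average utility of EV $i$ is
\[
u_i=q(N-i)-q(N).
\]
The ISO's \emph{outlay} is what it pays the generator, the spot market and the EVs. It equals the social cost plus the EVs' utilities. The deficit is therefore
\[
D=q(N)+\sum_{i\in N}u_i-q(\emptyset).
\]

\subsection{The Mechanism Design Problem}\label{mdp}
If participation were known to be free, the ISO could avoid a deficit by paying nothing and billing each EV for the energy it takes away. The problem has substance when EV $i$ also has a private cost $r_i\geq0$ of being enrolled, for instance because of battery wear.

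A \emph{mechanism} collects day-ahead bids $(\phi_i,\hat r_i)\in\Theta\times\R_{\geq0}$ for $(\theta_i,r_i)$. It chooses, possibly at random, an enrolled set $S$ and a dispatch. Each enrolled EV then learns its deadline, reports $\hat\delta_i$, and leaves at that time. The mechanism chooses the storage schedule and the payments. We call it
\begin{itemize}
\item \emph{truthful} if, whatever the others bid and report, reporting $(\theta_i,r_i)$ and then $\delta_i$ maximizes the expected utility of EV $i$;
\item \emph{individually rational} if this expected utility is nonnegative;
\item \emph{solvent} if, under truthful play, the ISO's expected outlay is at most $q(\emptyset)$.
\end{itemize}
Its \emph{loss} is its expected social cost under truthful play, participation costs included, minus $\min_S\{q(S)+r(S)\}$.

Every truthful, individually rational mechanism with zero loss has a deficit of at least $D$ at $r=0$. Indeed, EV $i$ is then enrolled whenever it bids $\hat r_i<u_i$, and such a bid gives it utility at least $\hat r_i$. Thus $D$ is a feature of efficient operation and not only of the payments in \cite{SD}.

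\section{The Deficit of the Efficient Mechanism}
We need two measures of randomness. The first is
\[
\sigma_S^2=\sum_{i\in S}B_i^2\max_{J\subseteq\{1,\dots,T\}}\theta_i(J)\big(1-\theta_i(J)\big).
\]
It is at most $B^2|S|/4$, and it vanishes for deterministic deadlines.

For the second, let $C_t=\sum_{i\in S:\,\delta_i\geq t}B_i$ be the capacity connected in period $t$, and let $U_t=\E C_t-C_t$ be its shortfall. For $A\subseteq\{2,\dots,T\}$ define
\[
G_A(x)=\sum_{\text{runs }I\text{ of }A}\ \max_{t\in I}x_t^+,\qquad
\Gamma(S)=\max_A\E\,G_A(U).
\]
One may think of $A$ as the set of periods in which energy is expensive. The batteries are refilled before each run of $A$, and the ISO pays for the largest shortfall within the run.

Finally, let $Z$ be the standard Brownian bridge and $F_\theta$ the distribution function of $\theta$. Set $Z^\theta_t=Z(F_\theta(t-1))$ and
\begin{equation}\label{kappa}
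\kappa=\max_{\theta\in\Theta}\ \max_{A}\ \E\,G_A(Z^\theta).
\end{equation}
For $T=2$ we have $\kappa=1/\sqrt{8\pi}$. Section~\ref{num} gives bounds for general $T$.

Before stating the theorem, we explain why the deficit is small. The difference between the optimal flows with and without the fleet can be divided among the EVs so that no two shares oppose each other on any arc. By convexity, removing the shares one at a time costs no more in total than removing them together. This settles the deterministic case. With random deadlines the division would depend on the realization, whereas the generator must be rescheduled in advance. We therefore divide only the \emph{mean} flow. Independence lets us replace a removed EV by its mean, and what is left over is the fluctuation of the flow, which has order $\sqrt n$. For a regular fleet, that fluctuation can be shared in proportion to capacity and routed at least cost. This gives the exact constant.

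\begin{theorem}\label{t1}
Consider grids of spread $\Lambda$, and fleets of $n$ EVs with independent deadlines and capacities at most $B$.
\begin{enumerate}
\item For every grid, every fleet, and every nonempty $K\subseteq N$,
\[
\sum_{i\in K}u_i\leq q(N\setminus K)-q(N)+(2T-1)\Lambda(\sigma_N+\sigma_{N\setminus K}).
\]
In particular, $D\leq(2T-1)\Lambda\sigma_N\leq\Lambda BT\sqrt n$.

I.e., no group earns much more than it saves, and with deterministic deadlines no group earns more at all.
\item For every grid and every regular fleet,
\[
D\leq\Lambda\Gamma(N)+O(\Lambda B).
\]
\item For every $n$ and $\theta\in\Theta$, there is a grid on which $n$ EVs, each with capacity $B$ and distribution $\theta$, give
\[
D\geq\Lambda\Gamma(N)-O(\Lambda B).
\]
I.e., for identical EVs the second statement is exact up to a term that does not grow with $n$.
\item As $n\to\infty$, the supremum of $D$ over all grids and regular fleets is $(\kappa+o(1))\Lambda B\sqrt n$.
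\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{pt1}.
\end{proof}

\section{A Mechanism That Breaks Even}
Suppose that every fleet of size $k$ has deficit at most $a\sqrt k$. An entry fee of $a/\sqrt k$ per EV then restores solvency, and such fees distort the objective by $\sum_{k\leq n}a/\sqrt k\approx2a\sqrt n$. This is twice the best possible. Half of the worst-case deficit comes from the discreteness of the EVs, and we remove that half by smoothing the cost before computing the payments.

Let $\zeta_1,\dots,\zeta_T$ be independent, each equal to $Bn^{1/3}$ times a random variable with a fixed smooth density supported in $[0,1]$. Add to the fleet $T$ fictitious batteries, the $t$th having capacity $\zeta_t$ and deadline $t$. Let $\tilde w(g,\delta_S)$ be the least cost of the day with these batteries, averaged over $\zeta$, and let $\tilde q(S)=\min_g\E\,\tilde w(g,\delta_S)$.

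Let $\Gamma_k$ be the supremum of $\Gamma$ over regular fleets of $k$ EVs. With $c=c(T,\epsilon)>0$ the constant of Lemma~\ref{l6}, put
\[
L(k)=\sum_{j=1}^k\frac{\Lambda\Gamma_j/2+c\Lambda Bn^{1/3}}{j}.
\]
The ISO chooses $(S,\tilde g)$ to minimize
\begin{equation}\label{obj}
\E_{\phi}\,\tilde w(\tilde g,\delta_S)+\hat r(S)+L(|S|),
\end{equation}
where $\E_\phi$ is the expectation under the reported distributions. It enrolls $S$ and operates it with the dispatch and storage policy that are optimal for $S$ under $\phi$. The fictitious batteries and $\tilde g$ are used only for selection and pricing.

\subsection{The Day-Ahead Payment}
Let $\Phi$ be the minimum of (\ref{obj}), and $\Phi_{-i}$ its minimum over sets that exclude $i$. Each enrolled EV receives
\begin{equation}\label{da}
p_i^{DA}=\Phi_{-i}-\Phi+\hat r_i .
\end{equation}

\subsection{The End-of-the-Day Settlement}
Let $\omega_i(t)=\E_\phi[\tilde w(\tilde g,\delta_S)\mid\delta_i=t]$. Each enrolled EV also receives
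\begin{equation}\label{st}
p_i^S=\E_\phi\,\omega_i(\delta_i)-\omega_i(\hat\delta_i)-h_i(T).
\end{equation}
The other EVs receive nothing. The settlement concerns a single day, and it needs no penalties that grow over time.

\begin{theorem}\label{t2}
Consider grids of spread $\Lambda$, and regular fleets of $n$ EVs with independent deadlines and capacities at most $B$. Suppose that $J_m\geq\Lambda BT$.
\begin{enumerate}
\item The mechanism (\ref{obj})--(\ref{st}) is truthful, individually rational and solvent.
\item For every grid, fleet and $r$, its loss is at most
\[
(\kappa+o(1))\Lambda B\sqrt n .
\]
\item For every $n$ there are a grid and a fleet of identical EVs on which every truthful, individually rational and solvent mechanism has, for some $r$, a loss of at least
\[
(\kappa-o(1))\Lambda B\sqrt n .
\]
This holds even for randomized mechanisms that know the deadline distributions.

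I.e., to leading order, the least worst-case cost of breaking even equals the worst-case deficit of the efficient mechanism.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{pt2}.
\end{proof}

\section{Numerical Results}\label{num}
Take the grid of Example~\ref{ex} with demand $n$ and $n$ EVs, so that $\Lambda=2$ and $B=1$. The savings from $k\leq n$ EVs are $k/2-M_k$, where $M_k$ is the mean absolute deviation of the $\mathrm{Binomial}(k,1/2)$ distribution. For even $n$, de Moivre's formula \cite{DZ} gives $M_{n-1}=M_n=\frac n2\binom{n}{n/2}2^{-n}$. Hence $u_i=1/2$ and $D=M_n$. Table~\ref{tab} shows that the asymptotic formula is accurate here even for small fleets.

\begin{table}[ht]
\centering
\caption{The deficit in the two-period example}\label{tab}
\begin{tabular}{|c|c|c|c|c|}
\hline
$n$ & Savings & $\sum_iu_i$ & $D$ & $\kappa\Lambda B\sqrt n$\\
\hline
2 & 0.500 & 1 & 0.500 & 0.564\\
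4 & 1.250 & 2 & 0.750 & 0.798\\
10 & 3.770 & 5 & 1.230 & 1.262\\
100 & 46.021 & 50 & 3.979 & 3.989\\
\hline
\end{tabular}
\end{table}

For general $T$,
\[
\Big\lfloor\frac T2\Big\rfloor\sqrt{\frac{1-T^2\epsilon^2}{8\pi}}\leq\kappa\leq\Big\lfloor\frac T2\Big\rfloor\frac1{\sqrt{8\pi}}+\sqrt{\frac T{2\pi}} .
\]
For the lower bound, let $A$ be the even periods, put mass $\epsilon$ on each of $2,\dots,T-1$, and divide the rest equally between $1$ and $T$. For the upper bound, note that $A$ has at most $\lfloor T/2\rfloor$ runs. The maximum over a run is at most the positive part of its first term plus the positive parts of the increments. The first term has variance at most $1/4$, and the variances of all the increments sum to at most $1$. Thus the order $T\sqrt n$ in the first statement of Theorem~\ref{t1} cannot be improved.

\section{Extensions}
The first statement of Theorem~\ref{t1} does not survive the removal of independence, of the common plug-in time, or of separability. In each example below $n$ is even, $B_i=1$, $\Lambda=2$, and the deficit is linear in $n$.

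\emph{Correlated deadlines.} In the grid of Section~\ref{num}, let the EVs form two-car households, in each of which one randomly chosen car leaves early. The fleet saves $n/2$, and without any one EV it saves $n/2-1$. Hence $D=n/2$.

\emph{Late arrivals.} Let $T=3$, with no generator. Energy trades at $1$ in period $1$ and at $3$ in period $3$. In period $2$ it can be bought at $3$ and sold at $1$. If $k_1$ EVs are connected in periods $1,2$ and $k_2$ in periods $2,3$, the savings are $2\min\{k_1,k_2\}$. For $k_1=k_2=n/2$ this gives $D=n$.

\emph{Ramping constraints.} Let $T=3$. Let period $1$ be as in Example~\ref{ex}, and let periods $2$ and $3$ both be like its second period, with demand $n$. Require the generator's output to be equal in these two periods. If $k_t$ EVs have the deterministic deadline $t$, the savings are $\min\{k_2+k_3,2k_3\}$. For $k_2=k_3=n/2$ this gives $D=n/2$.

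We have not determined the exact constant for fleets that are not regular, and we make no claim about the complexity of minimizing (\ref{obj}).

\section{Conclusion}
Efficient use of EV batteries can cost the ISO more than it saves. With independent deadlines, separable convex costs and bounded spot prices, the excess is due only to the randomness of the deadlines and grows at most as the square root of the fleet size. For regular fleets we have found its exact worst-case coefficient. The same coefficient gives the welfare that must be given up in the worst case if the ISO is to break even, and we have given a mechanism that attains it.

\appendices

\section{Proof of Theorem 1}\label{pt1}
We first normalize. Subtracting $g_t$ from $c^g_t(g_t)$ and $s_t$ from $c^s_t(s_t)$ cancels the term $-\sum_ih_i(T)$, and changes every cost by the constant $\sum_td_t$. Measuring generation relative to demand lets us take $d=0$. After a change of units, $B=\Lambda=1$. The slopes of $c^s_t$ now lie in $[-\Lambda^-,\Lambda^+]$. This normalization is used in all the appendices.

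Consider a network with nodes $\mathsf E_t$ (empty), $\mathsf F_t$ (full) and $\mathsf X_t$ (exit), for $1\leq t\leq T$. Two parallel arcs from $\mathsf E_t$ to $\mathsf F_t$ carry $g_t$ and $s_t$. The remaining arcs, called \emph{storage arcs}, are
\begin{gather*}
f_t:\mathsf F_t\to\mathsf F_{t+1},\qquad e_t:\mathsf E_t\to\mathsf E_{t+1}\qquad(t<T),\\
f'_t:\mathsf F_t\to\mathsf X_t,\qquad e'_t:\mathsf E_t\to\mathsf X_t .
\end{gather*}
For $b\in\R^T$, a \emph{$b$-flow} is a real vector $y=(y_a)$ on the arcs that sends $b_t$ units from $\mathsf E_1$ to each $\mathsf X_t$. With $f_0=f_T=0$, this means
\begin{gather*}
g_t+s_t=f_t+f'_t-f_{t-1},\\
f_t+e_t=b_{t+1}+\dots+b_T,\qquad f'_t+e'_t=b_t .
\end{gather*}
Negative values are allowed, but are penalized on storage arcs. The cost $\psi_a$ is $c^g_t$ on $g_t$ and $c^s_t$ on $s_t$. It is $y_a^-$ on $f_t$ and $e_t$, $\Lambda^+y_a^-$ on $f'_t$, and $\Lambda^-y_a^-$ on $e'_t$. Put $\Psi(y)=\sum_a\psi_a(y_a)$. Let $W(g,b)$ be the infimum of $\Psi$ over $b$-flows with generator values $g$, and write $b^S=\sum_{i\in S}B_i\mathbf 1_{\delta_i}$.

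We use two standard facts. First, every flow is a sum of at most $9T$ positively weighted simple paths and cycles. Each crosses arcs only in the direction of the flow, and the paths lead from nodes with net supply to nodes with net demand \cite[Theorem 3.5]{AMO}. Consequently, if $m=\sum_im^i$ with $m^i\geq0$, an $m$-flow can be \emph{split} into $m^i$-flows that have a common sign on each arc: share each path to $\mathsf X_t$ in the proportions $m^i_t/m_t$, and give the cycles to any one part. Second, if $\psi$ is convex and the reals $z^1,\dots,z^k$ have a common sign and sum to $x-x'$, then
\begin{equation}\label{cvx}
\sum_{i=1}^k\psi(x-z^i)\leq(k-1)\psi(x)+\psi(x').
\end{equation}
This holds because $x-z^i=(1-\alpha_i)x+\alpha_ix'$ for nonnegative $\alpha_i$ that sum to $1$.

The proof uses five lemmas.

\begin{lemma}\label{l1}
\begin{enumerate}
\item $W$ is convex, and $W(g,b)-c^g(g)$ is $O(1)$-Lipschitz in $(g,b)$.
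\item For $b\geq0$, the infimum is attained by a flow that is nonnegative on storage arcs. Moreover, $W(g,b)$ is the least cost of the day for any fleet whose total capacity with deadline $t$ is $b_t$.
\item Let $y(g,b)$ be the minimizer in the second statement that has least Euclidean norm. Let $\zeta\in[0,\tau]^T$ have independent coordinates and be independent of the deadlines. Then every coordinate of $y(g,b^S+\zeta)$ has variance at most $\sigma_S^2+T\tau^2/4$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{pl1}.
\end{proof}

For the next lemma, fix $A\subseteq\{2,\dots,T\}$ and let $A^c$ be its complement in $\{2,\dots,T\}$. Declare \emph{free} the arc $f_{t-1}$ for $t\in A$, the arc $e_{t-1}$ for $t\in A^c$, and one of $f'_t,e'_t$ for each $t$.

\begin{lemma}\label{l2}
Let $Y\in\R^T$ have sum zero, and put $U_t=-(Y_t+\dots+Y_T)$. There is a $Y$-flow $\hat y$ of norm $O(\|Y\|)$ that vanishes on generator arcs, is nonnegative on storage arcs that are not free, and satisfies
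\[
\sum_t(\Lambda^+s_t^++\Lambda^-s_t^-)\leq\Lambda^+G_A(U)+\Lambda^-G_{A^c}(U).
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{pl2}.
\end{proof}

The third lemma is the main step. Its parameters $\rho$ and $\tau$ are needed for Theorem~\ref{t2}.

\begin{lemma}\label{l3}
Let $S$ be a regular fleet of $k\geq1$ EVs. Put $\bar B=\sum_{i\in S}B_i$, $\beta_i=B_i/\bar B$, $b=b^S$ and $Y=b-\E b$. Let $\rho\in[0,1]$, let $\zeta$ be as in Lemma~\ref{l1} with $\tau\leq\bar B$, and let $Q=\min_g\E W(g,b+\zeta)$. There are a minimizer $g^*$ and feasible dispatches $g^i$, $i\in S$, with $\|g^i-g^*\|=O(1)$, such that
\begin{multline*}
\sum_{i\in S}\E W\big(g^i,\,b+\zeta-B_i\theta_i-(1-\rho)\beta_iY\big)\\
\leq(k-1)Q+q(\emptyset)+\rho\,\Gamma(S)+O(1+\tau).
\end{multline*}
\end{lemma}
\begin{proof}
See Appendix~\ref{pl3}.
\end{proof}

The lower bounds use the following \emph{test grid}, which is specified by $A\subseteq\{2,\dots,T\}$ and $\lambda\in[0,1]^A$. In the original units, a period $t\notin A$ has no demand, no generation, and $c^s_t(s)=s$. A period $t\in A$ has demand $nB$, cost $c^g_t(g)=(1+\Lambda\lambda_t)g$ on $[0,nB]$, and $c^s_t(s)=s+\Lambda s^+$. For $v\in\R^A$, let $(Hv)_t$ be the sum of $v_u$ over the $u\geq t$ in the run that contains $t$.

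\begin{lemma}\label{l4}
Let $q(k)$ and $C^{(k)}$ be the optimal cost and the connected capacities of $k\leq n$ EVs with capacity $1$ and distribution $\theta$. On the test grid,
\[
q(k)-q(0)=\min_{v\in[0,n]^A}\big\{\E\,G_A(Hv-C^{(k)})-\lambda\cdot v\big\}.
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{pl4}.
\end{proof}

\begin{lemma}\label{l5}
$\Gamma_k=(\kappa+o(1))\sqrt k$. This rate is attained by identical EVs of capacity $1$ whose distribution attains (\ref{kappa}).
\end{lemma}
\begin{proof}
See Appendix~\ref{pl5}.
\end{proof}

We can now prove the theorem. By independence, $\E[b^N-B_i\theta_i\mid\delta_{N-i}]=b^{N-i}$. Jensen's inequality therefore gives, for every feasible dispatch $g$,
\begin{equation}\label{jen}
q(N-i)\leq\E W(g,b^{N-i})\leq\E W(g,b^N-B_i\theta_i).
\end{equation}

\emph{First statement.} Let $g^*$ and $g^\circ$ be optimal for $N$ and $N\setminus K$. Put $y^*=y(g^*,b^N)$ and $y^\circ=y(g^\circ,b^{N\setminus K})$. Write $y^*-y^\circ=\bar z+\xi$, where $\bar z$ is the mean. Then $\xi$ vanishes on generator arcs, and $\bar z$ is a $(\sum_{i\in K}B_i\theta_i)$-flow. Split $\bar z$ into $B_i\theta_i$-flows $z^i$.

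The flow $y^*-z^i$ is a $(b^N-B_i\theta_i)$-flow. Its generator values are deterministic and lie between $g^*$ and $g^\circ$. By (\ref{jen}) and (\ref{cvx}),
\begin{align*}
\sum_{i\in K}q(N-i)&\leq\sum_{i\in K}\E\Psi(y^*-z^i)\\
&\leq(|K|-1)q(N)+\E\Psi(y^\circ+\xi).
\end{align*}
Suppose that the slopes of $\psi_a$ lie in an interval of length $\ell_a$. Since $\E\xi_a=0$, Lemma~\ref{l1} gives
\[
\E\psi_a(y^\circ_a+\xi_a)-\E\psi_a(y^\circ_a)\leq\frac{\ell_a}2\E|\xi_a|\leq\frac{\ell_a}2(\sigma_N+\sigma_{N\setminus K}).
\]
Over the spot and storage arcs, $\sum_a\ell_a=T+2(T-1)+T=4T-2$. As $\E\Psi(y^\circ)=q(N\setminus K)$, the first statement follows.

\emph{Second statement.} Apply Lemma~\ref{l3} with $S=N$, $\rho=1$ and $\tau=0$, and use (\ref{jen}).

\emph{Third statement.} If $n<2/\epsilon$, then $\Gamma(N)=O(1)$, and the test grid with $A=\emptyset$ has $D=0$. Otherwise, let $A$ attain $\Gamma(N)$ and put $P_t=\Pr(\delta_1\geq t)$. Define $\bar v,v^*\in\R^A$ by
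\[
(H\bar v)_t=P_t,\qquad(Hv^*)_t=\lfloor nP_t\rfloor,
\]
and let $v'=v^*-\bar v$. We have $\epsilon\leq\bar v_t\leq1$ and $|v^*_t-n\bar v_t|<1$, and both $v^*$ and $v'$ lie in $[0,n]^A$. We claim that
\begin{equation}\label{dem}
\gamma:=\E\,G_A(Hv^*-C^{(n)})=\E\,G_A(Hv'-C^{(n-1)}).
\end{equation}
To see this, condition on the first $n-1$ deadlines and fix a run. Let $m$ be the maximum over the run of the integers $(Hv^*)_t-C^{(n-1)}_t$, and let $t^*$ be the last period that attains it. If $m\leq0$, the run contributes zero to both sides. If $m\geq1$, it contributes $m-1$ to the left side when $\delta_n\geq t^*$, and $m$ otherwise. It contributes $m-P_{t^*}$ to the right side. This proves (\ref{dem}).

Let $\lambda$ be a subgradient at $v'$ of the convex function $v\mapsto\E\,G_A(Hv-C^{(n-1)})$. This function is nondecreasing and $1$-Lipschitz in each coordinate, and so $\lambda\in[0,1]^A$. On the corresponding test grid, Lemma~\ref{l4} gives
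\[
q(n-1)-q(0)=\gamma-\lambda\cdot v',\qquad q(n)-q(0)\leq\gamma-\lambda\cdot v^*.
\]
Hence
\begin{align*}
D&=nq(n-1)-(n-1)q(n)-q(0)\\
&\geq\gamma+\lambda\cdot(n\bar v-v^*)\geq\Gamma(N)-O(1).
\end{align*}

\emph{Fourth statement.} Combine the second and third statements with Lemma~\ref{l5}.\hfill$\square$

\section{Proof of Theorem 2}\label{pt2}
We need one more lemma. It shows that smoothing halves the bound on the deficit.

\begin{lemma}\label{l6}
There is a constant $c=c(T,\epsilon)>0$ such that every regular fleet $S$ of at most $n$ EVs satisfies
\[
q(S)+\sum_{i\in S}\big[\tilde q(S-i)-\tilde q(S)\big]-q(\emptyset)\leq\tfrac12\Gamma(S)+cn^{1/3}.
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{pl6}.
\end{proof}

\emph{First statement.} The function $\omega_i$ is nonincreasing, because an EV with a later deadline can follow any schedule of one with an earlier deadline. Also, $\omega_i(1)-\omega_i(T)\leq T$, because freezing the EV's energy after period $1$ changes each $s_t$ by at most $1$.

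If an enrolled EV reports $\hat\delta_i\leq\delta_i$, its utility is
\begin{equation}\label{ut}
\Phi_{-i}-\big[\omega_i(\hat\delta_i)+r_i+\hat r(S-i)+L(|S|)\big].
\end{equation}
If it reports $\hat\delta_i>\delta_i$, its utility is at most (\ref{ut}) minus $J_m$. Since $J_m\geq T$, the report $\hat\delta_i=\delta_i$ is optimal, whatever anyone has bid or reported.

Given $(S,\tilde g)$, the function $\omega_i$ does not depend on $\phi_i$. The EV's expected utility is therefore $\Phi_{-i}$ minus the objective (\ref{obj}), evaluated at the chosen $(S,\tilde g)$ with its true $(\theta_i,r_i)$. This remains true if it is not enrolled, since both quantities then equal $\Phi_{-i}$. A truthful bid makes the ISO minimize this objective, and yields $\Phi_{-i}-\Phi\geq0$. The mechanism is thus truthful and individually rational.

Now suppose that all EVs are truthful and $|S|=k\geq1$. Using $S-i$ as a candidate in the definition of $\Phi_{-i}$ gives
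\[
p_i^{DA}\leq\tilde q(S-i)-\tilde q(S)-\big[L(k)-L(k-1)\big].
\]
The expected outlay is $q(S)+\sum_{i\in S}p_i^{DA}$, and $k[L(k)-L(k-1)]=\Gamma_k/2+cn^{1/3}$. By Lemma~\ref{l6}, the outlay is at most $q(\emptyset)$. If $S$ is empty, it equals $q(\emptyset)$.

\emph{Second statement.} By Lemma~\ref{l1}, $|\tilde q-q|=O(n^{1/3})$ for all fleets. As $0\leq L(k)\leq L(n)$, the minimizer of (\ref{obj}) has loss at most $L(n)+O(n^{1/3})$. By Lemma~\ref{l5},
\[
L(n)=\sum_{k\leq n}\frac{\kappa+o(1)}{2\sqrt k}+O(n^{1/3}\log 2n)=(\kappa+o(1))\sqrt n .
\]

\emph{Third statement.} Let $\theta$ and $A$ attain (\ref{kappa}), and let $\lambda\in[0,1]^A$ be a subgradient at $0$ of $v\mapsto\E\,G_A(Hv+Z^\theta)$. Take the test grid, with EVs of capacity $1$ and distribution $\theta$. Define $\bar v$ as in Appendix~\ref{pt1}, and put $\mu=\lambda\cdot\bar v$.

Substitute $v=k\bar v+\sqrt k\,v''$ in Lemma~\ref{l4}. The function $G_A$ is Lipschitz and positively homogeneous. By the central limit theorem and the bound on second moments, $(\E C^{(k)}-C^{(k)})/\sqrt k$ converges to $Z^\theta$ in the Wasserstein-$1$ distance. Uniformly in $v''$, the objective in Lemma~\ref{l4} is therefore
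\[
-\mu k+\sqrt k\,\big[\E\,G_A(Hv''+Z^\theta)-\lambda\cdot v''+o(1)\big].
\]
Apart from the $o(1)$ term, the bracket is minimized at the feasible point $v''=0$, where it equals $\kappa$. Thus, uniformly in $k\leq n$,
\[
q(0)-q(k)=\mu k-\kappa\sqrt k+o(\sqrt n).
\]
Since $q(n)\leq q(0)$ and $\kappa>0$, we have $\mu>0$.

Fix $\eta>0$, and put $V(x)=(x+\eta)^{-1/2}$ and $R(x)=xV(x)$. The function $R(x)=\sqrt{x+\eta}-\eta/\sqrt{x+\eta}$ is smooth and concave on $[0,1]$, and $R(x)<\sqrt x$ for $x>0$. Let $X_1,\dots,X_n$ be independent and uniform on $[0,1]$, and set
\[
r_i=\mu-\kappa V(X_i)/\sqrt n ,
\]
which is nonnegative for large $n$. The error terms below may depend on $\eta$, but not on the mechanism. Writing $x_S=|S|/n$, the welfare $q(\emptyset)-q(S)-r(S)$ of a set $S$ is
\begin{equation}\label{wel}
\kappa\sqrt n\,\Big[\frac1n\sum_{i\in S}V(X_i)-\sqrt{x_S}+o(1)\Big].
\end{equation}

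Consider any truthful, individually rational and solvent mechanism. Let $\chi_i(x)$ be the probability that it enrolls $i$ given $X_i=x$. Misreporting $r_i$ alone is unprofitable, and so the envelope formula \cite{Mye} shows that the expected utility of EV $i$ given $X_i=x$ is at least $\frac{\kappa}{\sqrt n}\int_x^1\chi_i(x')(-V'(x'))\,dx'$. Since $-xV'(x)=V(x)-R'(x)$, the EVs' total expected utility is at least
\[
\frac{\kappa}{\sqrt n}\,\E\sum_{i\in S}\big[V(X_i)-R'(X_i)\big].
\]
By solvency, this total is at most the expectation of (\ref{wel}). Hence
\[
\E\Big[\sqrt{x_S}-\frac1n\sum_{i\in S}R'(X_i)\Big]\leq o(1).
\]
As $R'$ is decreasing, the sum is largest when $S$ consists of the $|S|$ smallest $X_i$. By the Glivenko--Cantelli theorem, $\frac1n\sum_{i\in S}R'(X_i)$ is then at most $R(x_S)$ plus an error that is independent of $S$ and tends to zero in mean. Thus $\E[\sqrt{x_S}-R(x_S)]\leq o(1)$. The function $\sqrt x-R(x)$ is continuous, nonnegative, and positive on $(0,1]$, and so $\E x_S=o(1)$.

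By (\ref{wel}), the mechanism's expected welfare is at most $o(\sqrt n)$. Enrolling everyone gives expected welfare
\[
\kappa\sqrt n\,\big[2\sqrt{1+\eta}-2\sqrt\eta-1+o(1)\big].
\]
For some $r$, the loss is at least the difference between these two quantities. Letting $\eta\downarrow0$ completes the proof.\hfill$\square$

\section{Proof of Lemma 1}\label{pl1}
A storage schedule defines a flow: $f_t$ and $f'_t$ are the energy held at the end of period $t$ by the EVs with $\delta_i>t$ and with $\delta_i=t$, and $e_t$ and $e'_t$ are their unused capacities. Conversely, a flow that is nonnegative on storage arcs defines a schedule, by sharing $f_t$ and $f'_t$ within these two groups in proportion to capacity. The costs agree.

Let $b\geq0$. In an arbitrary $b$-flow, move each $f_t$ to the nearest point of $[0,b_{t+1}+\dots+b_T]$ and each $f'_t$ to the nearest point of $[0,b_t]$, adjusting $e$, $e'$ and $s$. Moving $f_t$ by one unit raises one of $s_t,s_{t+1}$ and lowers the other, which costs at most $\Lambda^++\Lambda^-=1$. Raising $f'_t$ costs at most $\Lambda^+$ per unit, and lowering it at most $\Lambda^-$. These are exactly the penalties that are removed. The resulting flows lie in a compact set, which proves the second statement.

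Convexity of $W$ follows from that of $\Psi$. A change in $g$ can be offset on the spot arcs, and a change in $b$ can be routed along the arcs $e$ and $e'$. This proves the first statement.

For the third, let $y=y(g,b)$ and $y'=y(g,b')$, and let $z$ be the sum of the cycles in a decomposition of $y'-y$. The flows $y+z/2$ and $y'-z/2$ lie between $y$ and $y'$ on every arc. By convexity, their total cost is no larger, and so both are minimizers. If $z\neq0$, their squared norms have a smaller sum, which is a contradiction. Hence $y'-y$ is a sum of paths.

It follows that changing $\delta_i$ changes each coordinate by at most $B_i$, and changing $\zeta_t$ changes it by at most $\tau$. Among functions of $\delta_i$ with values in an interval of length $B_i$, the variance is maximized by a function that takes only the two end values. The Efron--Stein inequality \cite[Theorem 3.1]{BLM} bounds the variance of a function of independent variables by the sum of its expected variances in each variable separately. It gives the stated bound.\hfill$\square$

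\section{Proof of Lemma 2}\label{pl2}
Minimize $\sum_t(\Lambda^+s_t^++\Lambda^-s_t^-)$ over the $Y$-flows with the required zeros and signs. The values on the non-free storage arcs can be chosen arbitrarily in $[0,\infty)$, and they determine the flow. This is a feasible linear program with a nonnegative objective. It has a basic optimal solution, which is one of finitely many linear functions of $Y$ and hence has norm $O(\|Y\|)$.

The objective equals the maximum of $\lambda\cdot s$ over $\lambda\in[-\Lambda^-,\Lambda^+]^T$. The flow equations give
\begin{align*}
\lambda\cdot s={}&\sum_{t\geq2}\big[(\lambda_{t-1}-\lambda_t)^+f_{t-1}+(\lambda_t-\lambda_{t-1})^+e_{t-1}\big]\\
&+\sum_t\big[\lambda_t^+f'_t+\lambda_t^-e'_t\big]+\sum_{t\geq2}\nu_tU_t,
\end{align*}
where $\nu_t=(\lambda_t-\lambda_{t-1})^++\lambda_t^--\lambda_{t-1}^-$. In each bracket at most one coefficient is nonzero. If a free arc has a positive coefficient, the infimum of $\lambda\cdot s$ over the admissible flows is $-\infty$. Otherwise it is $\sum_t\nu_tU_t$.

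In the latter case, $\lambda_t\geq\lambda_{t-1}$ for $t\in A$, and so $\nu_t=\lambda_t^+-\lambda_{t-1}^+\geq0$. These terms sum to at most $\Lambda^+$ over each run of $A$. Likewise, $\nu_t=\lambda_t^--\lambda_{t-1}^-\geq0$ for $t\in A^c$, and these terms sum to at most $\Lambda^-$ over each run of $A^c$. Hence $\sum_t\nu_tU_t\leq\Lambda^+G_A(U)+\Lambda^-G_{A^c}(U)$, and linear programming duality completes the proof.\hfill$\square$

\section{Proof of Lemma 3}\label{pl3}
We compare the optimal flow with a flow that carries only the fluctuation $\rho Y$ and the noise $\zeta$, and then divide the difference among the EVs.

\emph{The optimal flow.} Let $g^\circ$ be optimal for the empty fleet, so that $g_t^\circ$ minimizes $c^g_t(g)+c^s_t(-g)$. In any period, the net charge $x$ satisfies $|x|\leq\bar x:=(T+1)\bar B$. If $g_t=g^\circ_t+\bar x+u$ with $u>0$, lower $g_t$ by $u$ and keep the storage schedule. By convexity, the cost changes by at most
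\[
c^g_t(g^\circ_t)+c^s_t(-g^\circ_t)-c^g_t(g^\circ_t+u)-c^s_t(-g^\circ_t-u)\leq0 .
\]
The case $g_t<g^\circ_t-\bar x$ is symmetric. We may therefore choose a minimizer $g^*$ with $|g^*_t-g^\circ_t|\leq\bar x$. Put $y^*=y(g^*,b+\zeta)$.

\emph{The comparison flow.} By regularity, each pair $f_t,e_t$ and each pair $f'_t,e'_t$ carries a mean total of at least $\epsilon\bar B$ in $y^*$. In each pair, declare free an arc with $\E y^*_a\geq\epsilon\bar B/2$. This choice determines a set $A$. Let $\Psi'$ be $\Psi$ without the penalties on the free arcs. Define
\[
y^\circ=y(g^\circ,0)+\rho\hat y+y^\zeta,
\]
where $\hat y$ is given by Lemma~\ref{l2}, and $y^\zeta$ routes $\zeta$ along the arcs $e$ and $e'$. Then $y^\circ$ is a $(\rho Y+\zeta)$-flow, and
\begin{equation}\label{cmp}
\E\Psi'(y^\circ)\leq q(\emptyset)+\rho\,\Gamma(S).
\end{equation}
The difference $z=y^*-y^\circ$ is an $(\E b+(1-\rho)Y)$-flow. It is deterministic on generator arcs, and $|z_a|=O(\bar B)$ always. By Lemma~\ref{l1} and the bound $\E\|Y\|^2\leq\bar B$, all $y^*_a$ and $z_a$ have variance $O(\bar B+\tau^2)=O(\bar B(1+\tau))$.

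\emph{Dividing the difference.} Decompose $\bar z=\E z$ into at most $9T$ paths and cycles, and put $\eta=\epsilon\bar B/(9T)$. Discard the cycles. Reduce the weight of each path by $\eta$, or to zero if it is smaller than $\eta$. Each exit node loses at most $\epsilon\bar B$. Reduce the weights further until each loses exactly $\epsilon\bar B$, which is possible by regularity.

The result $\hat z$ is a $\big(\sum_iB_i(\theta_i-\epsilon\mathbf 1)\big)$-flow. On any arc with $\hat z_a\neq0$, the number $\bar z_a-\hat z_a$ has the sign of $\hat z_a$ and magnitude at least $\eta$. Split $\hat z$ into $B_i(\theta_i-\epsilon\mathbf 1)$-flows $\hat z^i$ by sharing its paths, and set
\[
z^i=\hat z^i+\beta_i(z-\hat z).
\]
Then $\sum_iz^i=z$ and $|z^i_a|=O(B_i)$, and $z^i$ is a $(B_i\theta_i+(1-\rho)\beta_iY)$-flow. Moreover, the $z^i_a$ have a common sign whenever $|z_a-\bar z_a|\leq\eta$. This condition always holds on generator arcs. The generator values $g^i$ of $y^*-z^i$ are thus deterministic, lie between $g^*$ and $g^\circ$, and are within $O(1)$ of $g^*$. The left side of the lemma is at most $\sum_i\E\Psi(y^*-z^i)$.

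\emph{Adding the costs.} Let $\mathcal G$ be the event that $|z_a-\bar z_a|\leq\eta$ on every arc and $y^*_a\geq\epsilon\bar B/4$ on every free arc. By Chebyshev's inequality, it fails with probability $O((1+\tau)/\bar B)$. Suppose that $\mathcal G$ occurs and that $\bar B$ exceeds a suitable constant. Then every $y^*-z^i$ is nonnegative on the free arcs, so that $\Psi$ and $\Psi'$ agree on it. Applying (\ref{cvx}) to the terms of $\Psi'$ gives
\begin{equation}\label{good}
\sum_i\Psi(y^*-z^i)\leq(k-1)\Psi(y^*)+\Psi'(y^\circ).
\end{equation}
In all other cases, (\ref{good}) holds with an error of $O(\bar B)$. Indeed, (\ref{cvx}) still applies on generator arcs, while on the other arcs the costs are $1$-Lipschitz and $\sum_i|z^i_a|=O(\bar B)$. The expected error is therefore $O(1+\tau)$. Taking expectations and using (\ref{cmp}) proves the lemma.\hfill$\square$

\section{Proof of Lemma 4}\label{pl4}
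Let $v_t\in[0,n]$ be the demand in period $t\in A$ that is not assigned to the generator, and let $x_t$ be the net charge. Up to a constant, the normalized cost is $\sum_{t\in A}(v_t+x_t)^+-\lambda\cdot v$.

Fix a run $I$. From a period $t\in I$ to the end of the run, the EVs can deliver a net amount of at most $C_t$. The run therefore costs at least $\max_{t\in I}((Hv)_t-C_t)^+$. Conversely, all connected EVs can be filled at no cost in the period before the run, and EV $i$ can then serve any period $t\leq\delta_i$ of the run. By the max-flow min-cut theorem, the least unserved demand is the maximum of $\sum_{t\in J}v_t-C_{\min J}$ over $J\subseteq I$, where the empty set gives zero. This equals the lower bound.

Finally, for $k=0$ the minimum in the lemma is zero, since $G_A(Hv)=\sum_tv_t\geq\lambda\cdot v$. The constant is therefore $q(0)$.\hfill$\square$

\section{Proof of Lemma 5}\label{pl5}
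For identical EVs of capacity $1$, the vector $U/\sqrt k$ converges in distribution to $Z^\theta$ and has bounded second moments. This gives the lower bound.

For the upper bound, take any sequence of regular fleets of sizes $k\to\infty$. Let $\bar\theta\in\Theta$ be the average of the $\theta_i$, and put $\Sigma(\theta)=\operatorname{diag}(\theta)-\theta\theta^{\top}$. In the positive semidefinite order,
\[
\operatorname{Cov}(b^S)=\sum_iB_i^2\,\Sigma(\theta_i)\preceq\sum_i\Sigma(\theta_i)\preceq k\,\Sigma(\bar\theta).
\]
Along a subsequence, $\bar\theta$ converges to some $\theta\in\Theta$ and $\operatorname{Cov}(b^S)/k$ converges. The summands are bounded, and so by Lindeberg's theorem $U/\sqrt k$ converges to a centered Gaussian vector $Z'$ with $\operatorname{Cov}(Z')\preceq\operatorname{Cov}(Z^\theta)$. Thus $Z^\theta$ is distributed as $Z'$ plus an independent centered Gaussian vector. Since $G_A$ is convex, $\E\,G_A(Z')\leq\E\,G_A(Z^\theta)\leq\kappa$. The bounded second moments give convergence of the expectations.\hfill$\square$

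\section{Proof of Lemma 6}\label{pl6}
Put $\tau=n^{1/3}$, and use the notation of Lemma~\ref{l3}. If $\bar B<\tau$, then $\tilde q(S-i)-\tilde q(S)=O(B_i)$ by Lemma~\ref{l1}, and $q(S)\leq q(\emptyset)$. The lemma follows in this case, and so assume that $\bar B\geq\tau$.

Let $\widetilde W(g,b')=\E_\zeta W(g,b'+\zeta)$, so that $\tilde w(g,\delta_S)=\widetilde W(g,b^S)$. Let $\nabla$ denote differentiation in the second argument. Differentiating the density of $\zeta$ and using Lemma~\ref{l1} shows that, in both arguments, $\nabla\widetilde W$ is $O(\tau^{-1})$-Lipschitz and $\nabla^2\widetilde W$ is $O(\tau^{-2})$-Lipschitz.

Apply Lemma~\ref{l3} with $\rho=1/2$. Put $Y_i=B_i(\mathbf 1_{\delta_i}-\theta_i)$, $\Sigma_i=\operatorname{Cov}(Y_i)$ and $\mathcal H=\E\nabla^2\widetilde W(g^*,b)$. The vector $Y_i$ is bounded, centered and independent of $b^{S-i}$, and $b-B_i\theta_i=b^{S-i}+Y_i$. Taylor expansion about $b^{S-i}$, as in Stein's method, gives
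\begin{align}
\E\widetilde W(g^i,b-B_i\theta_i)&=\E\widetilde W(g^i,b^{S-i})\nonumber\\
&\quad+\tfrac12\tr(\mathcal H\Sigma_i)+O(\tau^{-2}),\label{ta}\\
\E\big[\nabla\widetilde W(g^*,b)\cdot Y_i\big]&=\tr(\mathcal H\Sigma_i)+O(\tau^{-2}).\label{tb}
\end{align}
Here we used $\|g^i-g^*\|=O(1)$ to replace each expected Hessian by $\mathcal H$. Next, convexity, the Lipschitz bound on $\nabla\widetilde W$, and $\E\|Y\|\leq\sqrt n$ give
\begin{multline}\label{tc}
\E\widetilde W\big(g^i,b-B_i\theta_i-\tfrac12\beta_iY\big)\geq\E\widetilde W(g^i,b-B_i\theta_i)\\
-\tfrac12\beta_i\,\E\big[\nabla\widetilde W(g^*,b)\cdot Y\big]-O(\beta_i\sqrt n/\tau).
\end{multline}
Sum (\ref{tc}) over $i\in S$, and substitute (\ref{ta}) and (\ref{tb}). Since $\sum_i\beta_i=1$ and $Y=\sum_iY_i$, the trace terms cancel. The errors total $O(n/\tau^2+\sqrt n/\tau)=O(n^{1/3})$. As $\E\widetilde W(g^i,b^{S-i})\geq\tilde q(S-i)$, Lemma~\ref{l3} yields
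\[
\sum_{i\in S}\tilde q(S-i)\leq(k-1)\tilde q(S)+q(\emptyset)+\tfrac12\Gamma(S)+O(n^{1/3}).
\]
Together with $q(S)\leq\tilde q(S)+O(n^{1/3})$, this proves the lemma.\hfill$\square$

\end{document}
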